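\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\Dd}{\Delta^{\rm diff}}
\newcommand{\Da}{\Delta^{\rm all}}

\title{Sharp limits of pairwise differencing for testing\\ spherical symmetry about an unknown center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown center can be removed from a test of spherical symmetry by subtracting the observations in disjoint pairs. We determine what the best test based on these differences can achieve in dimension $d\ge2$ when the alternative need not be centrally symmetric. If $\E\exp(c\|X\|^{3/2})$ is finite for every $c$, then sphericity of $X_1-X_2$ forces sphericity of $X$ about its mean. No single value of $c$ suffices, even for log-concave distributions. For fixed $d$ and tails of order $\exp(-x^p)$ with $p>3/2$, the minimax separation rate of tests based on differences, in a weighted distance between characteristic functions, is $(\log n)^{-(2-3/p)}$. For sub-Gaussian distributions it is $\{\log(n/d)\}^{-1/2}$, uniformly over $n\ge2d$. In contrast, an exact distribution-free sign test based on centered blocks attains the rate $\sqrt{d/n}$, which is optimal in the sub-Gaussian case.
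\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent copies of a random vector $X\sim P$ in $\R^d$, where $d\ge2$ throughout. We consider the null hypothesis $H_0$ that $P$ is spherically symmetric about some unspecified point $\mu$. This means that the law of $H(X-\mu)$ is the same for all orthogonal matrices $H$. For a known center, Henze et al.\ (2014) compare the values of the characteristic function on spheres, and Banerjee and Ghosh (2024a) obtain minimax rates for a related measure of asymmetry. Banerjee and Ghosh (2024b) construct sign and runs tests that are exactly distribution-free in every dimension.

Section 6 of the last paper treats an unknown center. Its simulations show that subtracting an estimated center can inflate the Type I error when $d$ is large. The authors therefore apply their tests to
\begin{equation}\label{eq:diff}
Z_i=X_i-X_{N+i},\qquad i=1,\ldots,N=\lfloor n/2\rfloor .
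\end{equation}
This restores exactness. Their Lemma 6.1 shows that it also preserves the testing problem if $P$ is assumed to be centrally symmetric. Central symmetry, however, is part of what $H_0$ asserts, and an alternative need not have it. We ask how far this assumption can be dropped, and how much power any improvement of their statistics could extract from \eqref{eq:diff}.

The law of $Z_1$ carries the same information as the modulus of the characteristic function of $X$, so the first question concerns phase retrieval (Rosenblatt, 1984; Carnal and Dozzi, 1989). The closest uniqueness results that we know are those of Lawton (1981) for compactly supported radial functions. The closest quantitative results concern Cram\'er's decomposition theorem. Sapogov showed that if a sum of two independent standardized variables is within Kolmogorov distance $\delta$ of $\mathcal N(0,2)$, then each summand is within $C\{\log(1/\delta)\}^{-1/2}$ of $\mathcal N(0,1)$. Maloshevskii (1968) showed that this order is sharp. See Bobkov et al.\ (2015) for these results and their refinements. That theory rests on the absence of zeros of the normal characteristic function. In our problem the spherical law is arbitrary, and its characteristic function may have infinitely many zeros, including multiple ones.

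Our contributions are as follows.
\begin{itemize}
\item In Section 2, we show that central symmetry can be replaced by the condition that $\E\exp(c\|X\|^{3/2})<\infty$ for all $c$. For each single $c$, we construct a log-concave counterexample (Theorem \ref{thm:threshold}). For tail exponents $p>3/2$, we prove a stability inequality whose constant does not depend on $d$ (Theorem \ref{thm:stability}).
\item In Section 3, we find the minimax separation rate of all tests based on \eqref{eq:diff}, for the measure of asymmetry $\Delta$ defined in \eqref{eq:Delta}. It is $(\log n)^{-(2-3/p)}$ for fixed $d$ and $p>3/2$ (Theorem \ref{thm:fixed}). For $p=2$, it is $\{\log(n/d)\}^{-1/2}$ uniformly over $n\ge2d$ (Theorem \ref{thm:hd}).
\item In Section 4, we show that these losses are not a price of exactness. An exact distribution-free sign test attains the rate $\sqrt{d/n}$, which is optimal for $1\le p\le2$ (Theorem \ref{thm:block}). We also give high-dimensional alternatives that an exact test detects with a fixed number of observations, whereas tests based on differences need $\exp(cd/\log^2d)$ of them (Theorem \ref{thm:hdlss}).
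\end{itemize}
Section 5 discusses the scope of the results. Appendix A proves them, using constructions given in Appendix B.

\section{Spherical symmetry of a distribution and of its differences}

Some restriction on $P$ is needed, as an elementary example shows.

\begin{exa}
Let $X$ be the sum of a Poisson(1) number of independent vectors, each uniform on a fixed unit hemisphere. Then $X_1-X_2$ is compound Poisson with jumps uniform on the whole sphere, so it is spherically symmetric. But $X$ has a non-zero third cumulant along the pole of the hemisphere.
\end{exa}

\subsection{The critical tail exponent}

The tails in this example are only slightly lighter than exponential. The next theorem locates the point at which such examples cease to exist.

\begin{thm}\label{thm:threshold}
Let $d\ge2$.
\begin{itemize}
\item[(a)] Suppose that $\E\exp(c\|X\|^{3/2})<\infty$ for every $c>0$. If $X_1-X_2$ is spherically symmetric, then $X$ is spherically symmetric about its mean.
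\item[(b)] For every $c>0$, there is a distribution $P$ with a positive log-concave density and $\E\exp(c\|X\|^{3/2})<\infty$ which is not centrally symmetric about any point, but under which $X_1-X_2$ has the same law as under a spherically symmetric distribution $Q$.
\end{itemize}
\end{thm}

To see where $3/2$ comes from, restrict the characteristic function to a complex line through the origin and rotate the line. If $X_1-X_2$ is spherically symmetric, the zeros cannot move. Only a zero-free phase factor can then depend on the direction. A linear phase is a shift, so the first non-trivial possibility is cubic, and growth of order $3$ corresponds to tails of order $3/2$. The example in (b) has characteristic function $\psi(\|t\|)\exp(-i\varepsilon t_1^3)$. The work lies in choosing $\psi$ so that its inverse Fourier transform is positive.

\subsection{A dimension-free stability inequality}

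For $1\le p<\infty$, let $\cP_p$ be the class of distributions on $\R^d$ with a finite mean such that
\[
\P\{|u^\top(X-\E X)|>x\}\le3e^{-x^p}\quad\text{for all unit vectors $u$ and all }x\ge0.
\]
Let $\cP_\infty$ consist of those with $\|X-\E X\|\le1$ almost surely. These classes decrease as $p$ increases, and $\cP_2$ is a sub-Gaussian class. Write $\varphi$ for the characteristic function of $X-\E X$. In the spirit of Henze et al.\ (2014), we measure asymmetry by
\begin{equation}\label{eq:Delta}
\Delta(P)=\sup_{\|s\|=\|t\|}e^{-\|t\|^2}|\varphi(s)-\varphi(t)|.
\end{equation}
It lies in $[0,2]$ and vanishes exactly under $H_0$. The asymmetry that remains in $Z=X_1-X_2$ is measured by
\[
D(P)=\sup_{\|u\|=\|v\|=1}\ \sup_{x\in\R}\big|\P(u^\top Z\le x)-\P(v^\top Z\le x)\big|.
\]

\begin{thm}\label{thm:stability}
Let $3/2<p\le\infty$. There is a constant $C_p$, depending only on $p$, with the following property. If $P\in\cP_p$ and $D(P)\le\delta$ for some $\delta\in(0,1)$, then for all unit vectors $u,v$ and all real $s$,
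\[
|\varphi(su)-\varphi(sv)|\le C_p(1+|s|)^7\{\log(1/\delta)\}^{-(2-3/p)}.
\]
In particular, $\Delta(P)\le C'_p\{\log(1/\delta)\}^{-(2-3/p)}$.
\end{thm}

At $p=2$ the exponent is Sapogov's, now with an arbitrary spherical law in place of the normal law. The lower bound in Theorem \ref{thm:fixed} below shows that the exponent cannot be improved for any $p$ or $d$.

\section{Minimax rates for tests based on differences}

Fix $0<\alpha<\beta<1$. A \emph{difference test} is a possibly randomized test that uses the data only through \eqref{eq:diff}. It has level $\alpha$ if its rejection probability is at most $\alpha$ throughout $H_0$. The sample-splitting versions of the sign test, the runs test and their modifications in Banerjee and Ghosh (2024b) are difference tests. So are their analogues for any other cost function, graph or augmentation scheme.

Let $\Dd_{n,d,p}$ be the infimum of all $h>0$ for which some level $\alpha$ difference test has power at least $\beta$ at every $P\in\cP_p$ with $\Delta(P)\ge h$. Define $\Da_{n,d,p}$ in the same way, allowing all level $\alpha$ tests based on $X_1,\ldots,X_n$.

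\subsection{Fixed dimension}

\begin{thm}\label{thm:fixed}
Fix $d\ge2$.
\begin{itemize}
\item[(a)] If $1\le p\le3/2$, there is a non-spherical $P\in\cP_p$ against which every level $\alpha$ difference test has power at most $\alpha$, for every $n$. Hence $\inf_n\Dd_{n,d,p}>0$.
\item[(b)] If $3/2<p\le\infty$, there are $c,C>0$, depending on $d,p,\alpha,\beta$, such that for all large $n$,
\[
c(\log n)^{-(2-3/p)}\le\Dd_{n,d,p}\le C(\log n)^{-(2-3/p)}.
\]
\end{itemize}
\end{thm}

Thus, to detect all alternatives in $\cP_p$ with $\Delta(P)\ge h$, the best difference test needs $\log n$ to be of order $h^{-p/(2p-3)}$. Even for bounded observations, the rate is only $(\log n)^{-2}$.

\subsection{Growing dimension and sample size}

In the sub-Gaussian class, we can also determine the dependence on $d$.

\begin{thm}\label{thm:hd}
There are $c,C>0$, depending only on $\alpha$ and $\beta$, such that for all $d\ge2$ and $n\ge2d$,
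\[
c\{\log(n/d)\}^{-1/2}\le\Dd_{n,d,2}\le C\{\log(n/d)\}^{-1/2}.
\]
\end{thm}

\section{Exact distribution-free tests based on larger blocks}

Replacing a pair by its difference amounts to centering the pair at its own mean. A block of any size can be centered in this way. Under $H_0$, the law of a centered block is unchanged when one orthogonal matrix is applied to all its members. Blocks of size three already identify the hypothesis.

\begin{lemma}\label{lem:triple}
Let $d\ge2$ and let $P$ be arbitrary. Then $H_0$ holds if and only if the law of $(H(X_1-X_3),H(X_2-X_3))$ is the same for all orthogonal $H$.
\end{lemma}

The proof uses the functional equation of Kotlarski (1967). Since spheres are connected, his assumption of a non-vanishing characteristic function is not needed.

\subsection{A rate-optimal sign test}

Let $k=\lceil\log_2(1/\alpha)\rceil$ and $n\ge k+1$. Form disjoint blocks numbered $0,1,\ldots,k$, each of size $m=\lfloor n/(k+1)\rfloor$. Center each block at its own mean, and let $\hat\varphi_j$ be the empirical characteristic function of the $j$th centered block. For $\|s\|=\|t\|$ and a complex number $\xi$ of modulus one, put
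\[
V_j(s,t,\xi)=e^{-\|t\|^2}\,\mathrm{Re}\big[\xi\{\hat\varphi_j(s)-\hat\varphi_j(t)\}\big].
\]
Use block $0$ to select a maximizer $(\hat s,\hat t,\hat\xi)$ of $V_0$. For $j\ge1$, set $S_j=1$ if $V_j(\hat s,\hat t,\hat\xi)$ is positive and $S_j=0$ if it is negative. If it is zero, toss a fair coin. The \emph{block sign test} rejects when $S_1=\cdots=S_k=1$.

\begin{thm}\label{thm:block}
\begin{itemize}
\item[(a)] Under $H_0$, with no moment or continuity assumption, $(S_1,\ldots,S_k)$ is uniform on $\{0,1\}^k$. So the size of the test is exactly $2^{-k}\le\alpha$.
\item[(b)] If $P$ has covariance matrix $\Gamma$ and $\Delta(P)>0$, the power is at least $1-C_\alpha\sqrt{\mathrm{tr}(\Gamma)/n}\,/\Delta(P)$. Hence $\Da_{n,d,p}\le C\sqrt{d/n}$ for all $p\ge1$.
\item[(c)] If $1\le p\le2$ and $n\ge2d$, then $\Da_{n,d,p}\ge c\sqrt{d/n}$.
\end{itemize}
Here $C_\alpha$ depends only on $\alpha$, and $c,C>0$ depend only on $\alpha,\beta$.
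\end{thm}

Part (c) is the standard lower bound for a spiked normal alternative, included for comparison. For sub-Gaussian data at a small separation $h$, the ratio $n/d$ must therefore be of order $h^{-2}$. After differencing, it is $\log(n/d)$ that must be of this order.

\subsection{High dimension and low sample size}

The contrast persists when $n$ is fixed. Take $k$ disjoint triples of observations. Center each triple at its mean and record the sign of the sum of the cubes of its $3d$ entries, breaking ties by a fair coin. Reject if all $k$ signs are positive. This \emph{triple sign test} is a relative of the univariate triples test of Randles et al.\ (1980). Under $H_0$ a centered triple and its negative have the same law, so the size is exactly $2^{-k}$. For $\alpha=0.05$, the test uses $15$ observations.

\begin{thm}\label{thm:hdlss}
For all large $d$, there is a distribution $P_d$ on $\R^d$, with i.i.d.\ coordinates whose law depends on $d$, such that the following hold.
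\begin{itemize}
\item[(a)] The power of the triple sign test at $P_d$ tends to one as $d\to\infty$.
\item[(b)] For every $n$, every level $\alpha$ difference test has power at most $\alpha+Cnd\exp(-cd/\log^2d)$ at $P_d$. Here $c,C>0$ are absolute constants.
\end{itemize}
\end{thm}

\section{Concluding Remarks}

The central symmetry assumption in Lemma 6.1 of Banerjee and Ghosh (2024b) can be traded for a tail condition, with critical exponent $3/2$. Even above that exponent, no statistic computed from the differences has a polynomial worst-case separation rate. Centering larger blocks keeps the exact distribution-free property and recovers the parametric rate.

Our upper bounds concern the weak distance $\Delta$, and we make no corresponding claim for total variation. For $p\ne2$, we have not determined how $\Dd_{n,d,p}$ depends on $d$. The block sign test involves a non-convex maximization. Its size remains exact under any selection rule that uses only block $0$, but we have not studied the power of fast rules.

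\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Banerjee, B. and Ghosh, A. K. (2024a). A consistent test of spherical symmetry for multivariate and high-dimensional data via data augmentation. arXiv:2403.12491.
\item Banerjee, B. and Ghosh, A. K. (2024b). Exact distribution-free tests of spherical symmetry applicable to high dimensional data. arXiv:2412.05608.
\item Bobkov, S. G., Chistyakov, G. P. and G\"otze, F. (2015). Regularized distributions and entropic stability of Cramer's characterization of the normal law. arXiv:1504.02961.
\item Carnal, H. and Dozzi, M. (1989). On a decomposition problem for multivariate probability measures. \emph{J. Multivariate Anal.}, 31, 165--177.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2016). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. arXiv:1611.03473.
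\item Henze, N., Hl\'avka, Z. and Meintanis, S. G. (2014). Testing for spherical symmetry via the empirical characteristic function. \emph{Statistics}, 48, 1282--1296.
\item Kato, T. (1976). \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer.
\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.}, 20, 69--76.
\item Lawton, W. (1981). Uniqueness results for the phase-retrieval problem for radial functions. \emph{J. Opt. Soc. Amer.}, 71, 1519--1522.
\item Levin, B. Ya. (1996). \emph{Lectures on Entire Functions}. American Mathematical Society.
\item Linnik, Yu. V. and Ostrovskii, I. V. (1977). \emph{Decomposition of Random Variables and Vectors}. American Mathematical Society.
\item Maloshevskii, S. G. (1968). Sharpness of an estimate of N. A. Sapogov on the stability problem of Cram\'er's theorem. \emph{Theory Probab. Appl.}, 13.
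\item Randles, R. H., Fligner, M. A., Policello, G. E. and Wolfe, D. A. (1980). An asymptotically distribution-free test for symmetry versus asymmetry. \emph{J. Amer. Statist. Assoc.}, 75, 168--172.
\item Rosenblatt, J. (1984). Phase retrieval. \emph{Comm. Math. Phys.}, 95, 317--343.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{description}

\appendix
\section{Appendix A: Proofs}

We write $q=p/(p-1)$, with $q=1$ for $p=\infty$. Note that $(3-q)/q=2-3/p$. The positive constants $c,C$ may change from line to line. Fourier transforms are $\hat f(t)=\int e^{it^\top x}f(x)\,dx$.

\subsection{Proofs for Section 2}

For a unit vector $u$ and $z\in\mathbb C$, put
\[
\phi_u(z)=\E e^{izu^\top(X-\E X)},\qquad F_u(z)=\phi_u(z)\phi_u(-z)=\E e^{izu^\top Z}.
\]
Under the hypotheses of Theorem \ref{thm:threshold}(a) or Theorem \ref{thm:stability}, these functions are entire in $z$ and jointly continuous in $(u,z)$. We write $\sigma_u^2=\mathrm{Var}(u^\top X)=-F_u''(0)/2$.

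\begin{proof}[\bf Proof of Theorem \ref{thm:threshold}]
(a) For every $\eta>0$, Young's inequality gives $|z||x|\le\eta|z|^3+C_\eta|x|^{3/2}$. Hence $\log\max_{|z|\le r}|\phi_u(z)|=o(r^3)$.

The function $F_u=F$ does not depend on $u$, and every zero of $\phi_u$ is a zero of $F$. Surround a zero of $F$ by a small circle that isolates it. By the argument principle, the number of zeros of $\phi_u$ inside the circle is continuous in $u$. It is constant because the unit sphere is connected. So all the $\phi_u$ have the same zeros with the same multiplicities, and $\phi_u/\phi_v=e^h$ for an entire $h$ with $h(0)=0$.

The Nevanlinna characteristic satisfies $T(r,e^h)\le T(r,\phi_u)+T(r,\phi_v)+O(1)=o(r^3)$. Therefore $\max_{|z|\le r}\mathrm{Re}\,h\le3T(2r,e^h)=o(r^3)$. By the Borel--Carath\'eodory inequality, $h$ is a polynomial of degree at most two. Since $\phi_u'(0)=\phi_v'(0)=0$ and $\sigma_u=\sigma_v$, we get $h=0$. Thus $\varphi$ is radial.

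(b) Apply Lemma \ref{lem:saddle} with $p=3/2$ and $q=3$. The permitted range $0\le\varepsilon\le\varepsilon_0$ does not depend on $R$, so we may let $R\to\infty$. Then $f_0$ and $f_{\varepsilon_0}$ are positive log-concave probability densities on $\R^d$, bounded by $C\exp(-c'\|x\|^{3/2})$. Their Fourier transforms have equal moduli, so they give the same law to $X_1-X_2$. The density $f_0$ is radial. Under $f_{\varepsilon_0}$, the first coordinate has third cumulant $6\varepsilon_0\neq0$. Multiplying both random vectors by a small constant gives the moment condition for the prescribed $c$.
\end{proof}

The next proof uses Cartan's minimum modulus estimate (Levin, 1996, Lecture 11) in the following form. There is an absolute constant $C_0$ such that, for entire $F$ with $F(0)=1$, $r>0$ and $0<\eta\le1$,
\begin{equation}\label{eq:cartan}
\log|F(z)|\ge-\{C_0+\log(1/\eta)\}\log\max_{|w|\le2er}|F(w)|
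\end{equation}
for all $|z|\le r$ outside a family of discs whose radii sum to at most $\eta r$.

\begin{proof}[\bf Proof of Theorem \ref{thm:stability}]
Here $1\le q<3$, and all constants depend only on $p$. The tail bound gives $|\phi_w(z)|\le\exp\{C(1+|z|^q)\}$ for every unit vector $w$. It also gives $|\phi_w(z)-1|\le C|z|$ for $|z|\le1$. So there is $r_0\in(0,1]$ such that no $\phi_w$ vanishes in $|z|\le r_0$. By Jensen's formula, $\phi_w$ has at most $Cr^q$ zeros in $|z|\le r$.

Let $G_w$ be the distribution function of $w^\top Z$. For finite $p$,
\[
|G_w(x)-G_u(x)|\le\min\{\delta,6e^{-|x/2|^p}\}\le\sqrt{6\delta}\,e^{-|x/2|^p/2}.
\]
For $p=\infty$, the difference is at most $\delta$ and vanishes outside $[-2,2]$. Integration by parts yields
\begin{equation}\label{eq:close}
|F_w(z)-F_u(z)|\le|z|\int|G_w(x)-G_u(x)|e^{|z||x|}dx\le\sqrt\delta\exp\{C(1+|z|^q)\}.
\end{equation}
Cauchy's inequality then gives $|\sigma_u^2-\sigma_v^2|\le C\sqrt\delta$.

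Define $R$ by $R^q=\kappa\log(1/\delta)$, where the small constant $\kappa$ is chosen in Step 1. Put $S=1+|s|$. We must bound $|\phi_u(s)-\phi_v(s)|$ by $CS^7R^{q-3}$. As this difference is at most $2$, we may assume that
\begin{equation}\label{eq:small}
S^7R^{q-3}\le c_0
\end{equation}
for a small constant $c_0$. In particular, $R\ge8S$.

\emph{Step 1: confining the zeros.} For $r_0\le r\le R$, apply \eqref{eq:cartan} to $F_u$ with $\eta=(r/R)^3/20$. Let $\mathcal E_r$ be the union of the exceptional discs. Their diameters sum to at most $r^4/(10R^3)$. For $|z|\le r$ outside $\mathcal E_r$,
\[
\log|F_u(z)|\ge-Cr^q\{1+\log(R/r)\}\ge-CR^q.
\]
On $|z|\le R$, the right side of \eqref{eq:close} is at most $\exp\{CR^q-R^q/(2\kappa)\}$. For small $\kappa$, it follows that for every unit vector $w$ and every $r\in[r_0,R]$, all zeros of $\phi_w$ in $|z|\le r$ belong to $\mathcal E_r$.

\emph{Step 2: matching the zeros.} Choose $\varrho\in[R/4,R/2]$ so that the circle $|z|=\varrho$ misses $\mathcal E_R$. Move $w$ along an arc of the unit sphere from $u$ to $v$. The number $m\le CR^q$ of zeros of $\phi_w$ in $|z|<\varrho$ stays constant. Their power sums are contour integrals that depend continuously on $w$. So the zeros can be labelled as continuous paths $z_1(w),\ldots,z_m(w)$ (Kato, 1976, Theorem II.5.2).

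Put $a_j=z_j(u)$, $b_j=z_j(v)$ and $r_j=\max_w|z_j(w)|\in[r_0,R]$. The $j$th path is a connected subset of $\mathcal E_{r_j}$. Its diameter is therefore at most the sum of the diameters of the discs. Thus
\begin{equation}\label{eq:match}
|a_j-b_j|\le\frac{r_j^4}{10R^3}\le\frac{r_j}{10},\qquad 0.9r_j\le|a_j|\le r_j.
\end{equation}

\emph{Step 3: the zero-free factor.} The function $\phi_u(z)/\prod_j(1-z/a_j)$ is entire. On $|z|=2\varrho$, each factor in the denominator has modulus at least one. So the function is bounded by $e^{CR^q}$ on $|z|\le2\varrho$. In $|z|<\varrho$, it equals $e^h$ with $h(0)=0$ and $\mathrm{Re}\,h\le CR^q$. By Carath\'eodory's inequality, the $l$th Taylor coefficient of $h$ has modulus at most $2CR^q\varrho^{-l}$.

Let $E_2(y)=(1-y)e^{y+y^2/2}$. Near zero, $\log E_2(y)=O(y^3)$ and $\log\phi_u(z)=-\sigma_u^2z^2/2+O(z^3)$. Comparing the terms of degree at most two, we obtain
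\begin{equation}\label{eq:factor}
\phi_u(z)=\exp\big\{-\sigma_u^2z^2/2+O(|z|^3R^{q-3})\big\}\prod_{j=1}^mE_2(z/a_j),\qquad|z|\le\varrho/2.
\end{equation}
The same formula holds for $\phi_v$, with $\sigma_v$ and $b_j$.

\emph{Step 4: comparison.} At most $CS^q$ of the $a_j$ satisfy $|a_j|\le2S$. Hence some circle with center $s$ and radius at most one stays at distance at least $cS^{-q}$ from all of them. Let $z$ be on this circle, so that $|z|\le S\le\varrho/2$.

If $|a_j|>2S$, then $|a_j-z|\ge|a_j|/2$. If $|a_j|\le2S$, then $|a_j-b_j|\le CS^4R^{-3}\le Cc_0S^{-q}$ by \eqref{eq:small} and \eqref{eq:match}. For small $c_0$, in both cases we have $|a_j-b_j|\le|a_j-z|/2$ and $|a_j-z|\ge cr_jS^{-4}$. So on the segment from $a_j$ to $b_j$,
\[
\Big|\frac{\partial}{\partial a}\log E_2(z/a)\Big|=\frac{|z|^3}{|a|^3|a-z|}\le\frac{CS^7}{r_j^4}.
\]
By \eqref{eq:match}, $E_2(z/b_j)/E_2(z/a_j)=\exp\{O(S^7R^{-3})\}$. There are at most $CR^q$ factors, and $\sqrt\delta\le CR^{q-3}$. Therefore \eqref{eq:factor} gives
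\[
\phi_v(z)/\phi_u(z)=\exp\{O(S^7R^{q-3})\}.
\]
Since $|\mathrm{Im}\,z|\le1$, we also have $|\phi_u(z)|\le C$. Thus $|\phi_v-\phi_u|\le CS^7R^{q-3}$ on the circle. By the maximum principle, the same bound holds at $s$.
\end{proof}

\subsection{Proofs for Section 3}

All our lower bounds use the usual testing inequality. Suppose that a mixture of alternatives in $\cP_p$, each with $\Delta\ge h$, gives the available data a law at total variation distance less than $\beta-\alpha$ from its law under some null distribution. Then the separation is at least $h$. We also use the bound
\begin{equation}\label{eq:im}
\Delta(P)\ge2e^{-1}|\mathrm{Im}\,\varphi(u)|\quad\text{for every unit vector }u,
\end{equation}
which comes from taking $s=u$ and $t=-u$ in \eqref{eq:Delta}. The tail condition defining $\cP_p$ needs checking only for $x\ge1$, because $3/e>1$.

\begin{proof}[\bf Proof of the upper bounds in Theorems \ref{thm:fixed} and \ref{thm:hd}]
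Let $\hat D$ be the analogue of $D(P)$ for the empirical law of $Z_1,\ldots,Z_N$. Half-spaces have VC dimension $d+1$. The VC bound for empirical processes (Vershynin, 2018, Section 8.3) gives $\E|\hat D-D(P)|\le C_1\sqrt{d/n}$ for every $P$, with an absolute constant $C_1$.

Reject when $\hat D>C_1\alpha^{-1}\sqrt{d/n}$. By Markov's inequality, this test has level $\alpha$. It has power at least $\beta$ if $D(P)\ge C_2\sqrt{d/n}$, for a constant $C_2=C_2(\alpha,\beta)$. Theorem \ref{thm:stability} with $\delta=(d/n)^{1/4}$ now gives
\[
\Dd_{n,d,p}\le C\{\log(n/d)\}^{-(2-3/p)}
\]
whenever $n/d\ge\max(2,C_2^4)$. For the remaining values of $n/d\ge2$, enlarge $C$ and use $\Dd_{n,d,p}\le2$. The constant depends only on $p,\alpha,\beta$.
\end{proof}

\begin{proof}[\bf Proof of the lower bounds in Theorem \ref{thm:fixed}]
After a further rescaling, the example in Theorem \ref{thm:threshold}(b) belongs to $\cP_{3/2}$. This proves (a). For (b), constants may depend on $d$ and $p$.

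\emph{The case $3/2<p<2$.} In Lemma \ref{lem:saddle}, take $R$ large and $\varepsilon=\varepsilon_0R^{q-3}$. Let $W$ have density proportional to $f_\varepsilon\mathbf 1_{B_R}$. This density is at most $Ce^{-c\|x\|^p}$. So $X=\kappa W$ belongs to $\cP_p$ for a small constant $\kappa$ that does not depend on $R$. By Lemma \ref{lem:trunc} and \eqref{eq:im},
\[
\Delta(P)\ge2e^{-1}\Psi(-\kappa^2)e^{-A\kappa^2/2}\sin(\varepsilon\kappa^3)-Ce^{-cR^q}\ge cR^{q-3}.
\]
Taking $\varepsilon=0$ and $R\to\infty$ in Lemma \ref{lem:saddle} shows that $f_0$ is a spherical probability density. Since $|\hat f_\varepsilon|=|\hat f_0|$, Lemma \ref{lem:trunc} shows that the law of $W_1-W_2$ is within $Ce^{-cR^q}$ in total variation of the law of a difference under $f_0$. For $N$ differences, the distance is at most $Cne^{-cR^q}$. Now take $R^q$ to be a large multiple of $\log n$.

\emph{The case $2\le p\le\infty$.} Let $W$ have $d$ independent coordinates with the law $\nu_r$ of Lemma \ref{lem:airy}. Put $X=\sigma W$, where $\sigma=\kappa r^{2/p-1}$. We have $\|W\|\le2r\sqrt d$ and $\P(\|W\|>y)\le Ce^{-y^2/5}$. For finite $p$ and $x=\sigma y$ with $y\le2r\sqrt d$,
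\[
x^p\le\kappa^p(2\sqrt d)^{p-2}y^2.
\]
So the law of $X$ belongs to $\cP_p$ for a small constant $\kappa$. For $p=\infty$, use $\|X\|\le2\kappa\sqrt d$ instead. By Lemma \ref{lem:airy}(b) and \eqref{eq:im}, for large $r$,
\[
\Delta(P)\ge c\sigma^3/r-Ce^{-cr^2}\ge c'(r^2)^{-(2-3/p)}.
\]
By Lemma \ref{lem:airy}(c), the laws of the $N$ differences under $P$ and under $\mathcal N(0,\sigma^2I_d)$ are within $Cnde^{-cr^2}$ in total variation. Take $r^2$ to be a large multiple of $\log n$.
\end{proof}

\begin{proof}[\bf Proof of the lower bound in Theorem \ref{thm:hd}]
Let $Y\sim\nu_r$ and $G\sim\mathcal N(0,I_d)$ be independent. For a unit vector $\theta$, let $P_\theta$ be the law of
\begin{equation}\label{eq:hidden}
X=\kappa\{Y\theta+(I_d-\theta\theta^\top)G\}.
\end{equation}
Every projection $u^\top X$ has the law of $\kappa(aY+bG_1)$ with $|a|,|b|\le1$. So $P_\theta\in\cP_2$ for an absolute constant $\kappa\in(0,1)$. By \eqref{eq:im}, $\Delta(P_\theta)\ge c/r$ once $r$ exceeds an absolute constant.

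Let $\ell$ be as in Lemma \ref{lem:airy}(c). The vectors $Z_i/(\kappa\sqrt2)$ have density $\ell(\theta^\top z)$ with respect to $\mathcal N(0,I_d)$. Apply Lemma \ref{lem:hidden}, with $N\chi^2/d\le C(n/d)e^{-cr^2}$. If $r^2=C'\log(n/d)$, this quantity tends to zero as $C'\to\infty$, uniformly over $n/d\ge2$. For a suitable $C'=C'(\alpha,\beta)$, the total variation distance is therefore less than $\beta-\alpha$.
\end{proof}

\subsection{Proofs for Section 4}

\begin{proof}[\bf Proof of Lemma \ref{lem:triple}]
Necessity is clear. For sufficiency, let $\phi$ be the characteristic function of $X$. The pair of differences has characteristic function $B(s,t)=\phi(s)\phi(t)\overline{\phi(s+t)}$. Taking $t=0$ shows that $|\phi|$ is radial, and taking $H=-I_d$ shows that $B$ is real.

On the open set $\Omega=\{\phi\ne0\}$, put $\chi=\phi/\bar\phi$. Then $\chi(s+t)=\chi(s)\chi(t)$ whenever $s,t,s+t\in\Omega$. By continuity, $\chi(t)=e^{2i\mu^\top t}$ near the origin, for some $\mu$. Replace $X$ by $X-\mu$. Now $\chi=1$ near the origin, and the functional equation makes $\chi$ locally constant on $\Omega$.

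Consider a sphere centered at the origin on which $|\phi|>0$. It is connected, so $\phi^2=\chi|\phi|^2$ is constant on it. By continuity, so is $\phi$. On all other such spheres, $\phi=0$. Hence $\phi$ is radial.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:block}]
(a) Condition on block $0$. If $\hat s=\hat t$, all signs come from coins. Otherwise, some reflection exchanges $\hat s$ and $\hat t$. Applied to the $j$th centered block, it preserves the law of that block and changes $V_j(\hat s,\hat t,\hat\xi)$ to its negative. The blocks are independent, so the signs are independent and fair.

(b) Put $e_j=\sup_te^{-\|t\|^2}|\hat\varphi_j(t)-\varphi(t)|$. Centering at the block mean $\bar X_j$ rather than at $\E X$ changes the empirical characteristic function by at most $\|t\|\|\bar X_j-\E X\|$. For the version centered at $\E X$, apply symmetrization and the contraction principle to $\sin x$ and $\cos x-1$. Together these give
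\[
\E\sup_{\|t\|\le l}|\hat\varphi_j(t)-\varphi(t)|\le Cl\sqrt{\mathrm{tr}(\Gamma)/m}.
\]
Summing over integers $l\ge1$ with weights $e^{-(l-1)^2}$, we get $\E e_j\le C\sqrt{\mathrm{tr}(\Gamma)/m}$.

The population version of $V_0$ is at least $\Delta(P)-4e_0$ at $(\hat s,\hat t,\hat\xi)$. So $V_j(\hat s,\hat t,\hat\xi)\ge\Delta(P)-4e_0-2e_j$, and the test rejects if $\max_je_j<\Delta(P)/6$. Markov's inequality gives the power bound. The bound on $\Da_{n,d,p}$ follows because $\mathrm{tr}(\Gamma)\le6d$ on $\cP_1$.

(c) Use \eqref{eq:hidden} with $Y\sim\mathcal N(0,1+h)$, where $0<h\le1/2$. For a small absolute $\kappa$, we have $P_\theta\in\cP_2\subset\cP_p$. Comparing $\theta$ with an orthogonal direction gives $\Delta(P_\theta)\ge ch$. Here $\chi^2=(1-h^2)^{-1/2}-1\le h^2$. Apply Lemma \ref{lem:hidden} to the $n$ vectors $X_i/\kappa$, taking $h$ to be a small multiple of $\sqrt{d/n}$.
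\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:hdlss}]
Take $P_d=\nu_r^{\otimes d}$ with $r=\sqrt d/\log d$. The sum of cubes in a centered triple is a sum of $d$ independent terms, one for each coordinate. By Lemma \ref{lem:airy}, each term has bounded variance and mean $\frac23\E Y^3\ge1/(6r)$. By Chebyshev's inequality, the sum is non-positive with probability at most $Cr^2/d=C/\log^2d$. This proves (a). Part (b) follows by applying Lemma \ref{lem:airy}(c) to each of the $Nd$ coordinates of the differences, with $\mathcal N(0,I_d)$ as the null distribution.
\end{proof}

\section{Appendix B: Auxiliary constructions}

\subsection{Positive densities with a cubic phase}

We first construct a radial factor that decays fast enough in imaginary directions to absorb a cubic term. We then prove positivity by moving the contour to a saddle point. This technique is classical in the theory of decompositions of probability laws (Linnik and Ostrovskii, 1977). For $\zeta\in\mathbb C^d$, we write $\zeta^\top\zeta=\sum_j\zeta_j^2$, without conjugation.

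\begin{lemma}\label{lem:psi}
Let $2<q\le3$. There are constants $a,\gamma>0$ and an entire function $\Psi$, positive on $\R$ and with $\Psi(0)=1$, such that the following hold.
\begin{itemize}
\item[(a)] In the sector $|\arg w|\le\gamma/2$, the function $\Psi$ has no zeros, and $\log\Psi(w)=aw^{q/2}+o(|w|^{q/2})$ uniformly as $|w|\to\infty$.
\item[(b)] For each $\lambda>0$, there are $c_\lambda,C_\lambda>0$ such that, for $\zeta=\tau+it$ with $\tau,t\in\R^d$ and $\|t\|\ge\lambda\|\tau\|$,
\[
|\Psi(\zeta^\top\zeta)|\le C_\lambda\Psi(\|\tau\|^2)\exp(-2c_\lambda\|t\|^q).
\]
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
Put $\rho=q/2\in(1,3/2]$ and $\Pi(w)=\prod_{j\ge1}(1+wj^{-1/\rho})\exp(-wj^{-1/\rho})$. We use two classical facts about this canonical product (Levin, 1996, Lectures 8 and 12). First,
\[
\log\Pi(w)=\frac{\pi}{\sin\pi\rho}\,w^\rho+o(|w|^\rho)
\]
uniformly in $|\arg w|\le\pi-\eta$, for each $\eta>0$. Second, the uniform bound by the indicator function gives $\log|\Pi(w)|\le(\pi/\sin\pi\rho)\,\mathrm{Re}\,w^\rho+o(|w|^\rho)$ on the whole range $|\arg w|\le\pi$.

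For $0<\gamma<\pi/q$, define
\[
\Psi(w)=\Pi(-e^{i\gamma}w)\,\Pi(-e^{-i\gamma}w),\qquad a=\frac{2\pi\cos\{\rho(\pi-\gamma)\}}{\sin\pi\rho},\qquad b=-\frac{2\pi\cos\rho\gamma}{\sin\pi\rho}.
\]
The zeros of $\Psi$ lie on the rays $\arg w=\pm\gamma$, and the two factors are conjugate for real $w$. So $\Psi>0$ on $\R$. As $\gamma\uparrow\pi/q$, we have $a\to2\pi$ and $b\downarrow0$. Fix $\gamma$ with $0<8b<a$. Adding the asymptotics of the two factors proves (a).

Adding their upper bounds gives $\log|\Psi(z^2)|\le J(z)+o(|z|^q)$. Here, for $z=x+iy=re^{i\vartheta}$ in the first quadrant,
\[
J(z)=\begin{cases}ar^q\cos q\vartheta,&0\le\vartheta\le\gamma/2,\\-br^q\cos\{q(\pi/2-\vartheta)\},&\gamma/2\le\vartheta\le\pi/2,\end{cases}
\]
and $J$ is even in both $x$ and $y$. It is continuous and homogeneous of degree $q$. We claim that
\begin{equation}\label{eq:ridge}
J(x+iy)<a|x|^q=J(x)\quad\text{if }y\ne0.
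\end{equation}
In the first sector this follows from $\cos q\vartheta<\cos^q\vartheta$, which holds because $\tan q\vartheta>\tan\vartheta$. In the second sector, $J<0$ unless $\pi/2-\vartheta\ge\pi/(2q)\ge\pi/6$. In that case $x\ge r/2$, and $J\le br^q\le8bx^q<ax^q$. This proves \eqref{eq:ridge}.

Now let $z=x+iy$ satisfy $z^2=\zeta^\top\zeta$. Then $x^2-y^2=\|\tau\|^2-\|t\|^2$ and $x^2+y^2\le\|\tau\|^2+\|t\|^2$. Hence $|x|\le\|\tau\|$. If $t\ne0$, then either $y\ne0$ or $|x|<\|\tau\|$, so $J(z)<a\|\tau\|^q$. By homogeneity and compactness of $\{\|t\|=1,\ \|\tau\|\le1/\lambda\}$, there is $c_\lambda>0$ such that
\[
J(z)\le a\|\tau\|^q-3c_\lambda\|t\|^q\quad\text{whenever }\|t\|\ge\lambda\|\tau\|.
\]
In this region, $|z|$ and $\|\tau\|$ are $O(\|t\|)$. So the error in the bound for $\log|\Psi(z^2)|$ and the error in (a) at $w=\|\tau\|^2$ total at most $c_\lambda\|t\|^q+O(1)$. This proves (b).
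\end{proof}

\begin{lemma}\label{lem:saddle}
Fix $d\ge2$ and $3/2\le p<2$, and take $\Psi$ from Lemma \ref{lem:psi} with $q=p/(p-1)$. There are positive constants $A,\varepsilon_0,R_0,c_0,c,C$ such that the following holds for $R\ge R_0$ and $0\le\varepsilon\le\varepsilon_0R^{q-3}$. The function
\[
\hat f_\varepsilon(t)=\Psi(-\|t\|^2)\exp(-A\|t\|^2/2-i\varepsilon t_1^3)
\]
is the Fourier transform of a real function $f_\varepsilon$ with $\int f_\varepsilon=1$ and $\int xf_\varepsilon=0$. On the ball $B_R=\{\|x\|\le c_0R^{q-1}\}$, this function is positive, log-concave and at most $Ce^{-c\|x\|^p}$. Moreover,
\[
\int_{B_R^c}(1+\|x\|)|f_\varepsilon(x)|\,dx\le Ce^{-cR^q}.
\]
\end{lemma}

\begin{proof}[\bf Proof]
Put
\[
M(\zeta)=\Psi(\zeta^\top\zeta)\exp(A\zeta^\top\zeta/2+\varepsilon\zeta_1^3).
\]
Near $\R^d$, let $K=\log M$ and $K_0(\zeta)=\log\Psi(\zeta^\top\zeta)$. Call $(\varepsilon,\tau)$ \emph{admissible} if $\tau\in\R^d$, $0\le\varepsilon\le\varepsilon_0$ and $\varepsilon\|\tau\|^{3-q}\le\varepsilon_0$. For such a pair, set
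\[
\Sigma=\nabla^2K(\tau),\qquad g(t)=e^{-it^\top\nabla K(\tau)}M(\tau+it)/M(\tau).
\]
Until $A$ is fixed in Step 2, constants do not depend on $A$ or on the admissible pair.

\emph{Step 1: a Gaussian majorant for $g$.} By Lemma \ref{lem:psi}(a) and Cauchy's inequalities, there are $\lambda_0>0$ and $T_0\ge1$ with the following property. For $\|\tau\|\ge T_0$, the function $K_0$ is analytic on $\|\zeta-\tau\|\le\lambda_0\|\tau\|$, its third derivatives there are $O(\|\tau\|^{q-3})$, and
\[
2a\|\tau\|^{q-2}I_d\preceq\nabla^2K_0(\tau)\preceq C\|\tau\|^{q-2}I_d.
\]
The lower bound uses $\nabla^2\|\tau\|^q\succeq q\|\tau\|^{q-2}I_d$ and $q>2$.

Require $\varepsilon_0\le\min(1,a/6)$. For admissible pairs with $\|\tau\|\ge T_0$, we obtain
\begin{gather*}
(A+a\|\tau\|^{q-2})I_d\preceq\Sigma\preceq(A+C\|\tau\|^{q-2})I_d,\\
|\log g(t)+t^\top\Sigma t/2|\le C\|\tau\|^{q-3}\|t\|^3\qquad(\|t\|\le\lambda_0\|\tau\|),
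\end{gather*}
with $C$ independent of $\varepsilon_0$. Fix $\lambda\le\lambda_0$ so that the last bound is at most $t^\top\Sigma t/4$ for $\|t\|\le\lambda\|\tau\|$. Then decrease $\varepsilon_0$ so that $3\varepsilon_0\lambda^{2-q}\le c_\lambda$.

For any admissible pair and $\|t\|\ge\lambda\|\tau\|$, the cubic term contributes
\[
-3\varepsilon\tau_1t_1^2\le3\varepsilon_0\|\tau\|^{q-2}\|t\|^2\le c_\lambda\|t\|^q
\]
to $\log|g(t)|$. So Lemma \ref{lem:psi}(b) gives
\[
|g(t)|\le C_\lambda\exp\big(-A\|t\|^2/2-c_\lambda\lambda^{q-2}\|\tau\|^{q-2}\|t\|^2\big)\qquad(\|t\|\ge\lambda\|\tau\|).
\]
Finally, if $\|\tau\|<T_0$, then $\Sigma=AI_d+O(1)$, and compactness gives $|g(t)|\le Ce^{-A\|t\|^2/2}$ for $\|t\|\le\lambda T_0$. Combining the cases, for all large $A$ and all admissible pairs,
\begin{equation}\label{eq:major}
\Sigma\succeq(A/2)I_d,\qquad|g(t)|\le C\exp(-c\,t^\top\Sigma t)\quad(t\in\R^d).
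\end{equation}

\emph{Step 2: positivity at saddle points.} Since $q\le3$ and $\Psi>0$ on $\R$, the third derivatives of $K$ are bounded in a complex neighborhood of $\R^d$ of fixed width. They do not involve $A$. So for each fixed $y$, as $A\to\infty$,
\[
\log g(\Sigma^{-1/2}y)=-\|y\|^2/2+O(\|y\|^3A^{-3/2})
\]
uniformly over admissible pairs. By \eqref{eq:major} and dominated convergence,
\[
\sup_{(\varepsilon,\tau)}\int(1+\|y\|^2)\big|g(\Sigma^{-1/2}y)-e^{-\|y\|^2/2}\big|\,dy\longrightarrow0.
\]
Let $h$ be the inverse Fourier transform of $g(\Sigma^{-1/2}\cdot)$. It is real because $g(-t)=\overline{g(t)}$. Together with its first two derivatives, it converges uniformly to the standard normal density. Fix $A\ge2$ so large that, for all admissible pairs, $|h|\le1$, $h(0)>0$ and $\nabla^2\log h(0)\prec0$.

Define $f_\varepsilon(x)=(2\pi)^{-d}\int M(it)e^{-it^\top x}dt$. Since \eqref{eq:major} holds for all real parts of norm at most $\|\tau\|$, we may shift the contour to $\tau+i\R^d$. This gives
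\[
f_\varepsilon(x)=e^{K(\tau)-\tau^\top x}(\det\Sigma)^{-1/2}\,h\big(\Sigma^{-1/2}\{x-\nabla K(\tau)\}\big).
\]
Consequently, for every admissible pair,
\begin{equation}\label{eq:chernoff}
|f_\varepsilon(x)|\le e^{K(\tau)-\tau^\top x}\quad\text{for all }x.
\end{equation}
Moreover, at $x=\nabla K(\tau)$ we have $f_\varepsilon(x)>0$ and $\nabla^2\log f_\varepsilon(x)\prec0$.

\emph{Step 3: conclusion.} Let $R\ge1$ and $\varepsilon\le\varepsilon_0R^{q-3}$. Every $\tau$ with $\|\tau\|\le R$ is then admissible. By Lemma \ref{lem:psi}(a) and $\varepsilon_0\le a/6$,
\[
c\|\tau\|^q-C\le K(\tau)\le C(1+\|\tau\|^q)\qquad(\|\tau\|\le R).
\]
Take $c_0\le1$ small and $R$ large. For $x\in B_R$, the function $K(\tau)-\tau^\top x$ vanishes at $\tau=0$ and is positive on $\|\tau\|=R$. So it has an interior minimum, at which $\nabla K(\tau)=x$. This proves positivity and log-concavity on $B_R$.

In \eqref{eq:chernoff}, take $\tau$ in the direction of $x$ with $\|\tau\|=\min(c_1\|x\|^{p-1},R)$, for a small $c_1\le1$. Since $(p-1)(q-1)=1$, we get $|f_\varepsilon(x)|\le Ce^{-\|\tau\|\|x\|/2}$. This is at most $Ce^{-c\|x\|^p}$ on $B_R$ and at most $Ce^{-cR\|x\|}$ outside it, which gives both stated bounds. Fourier inversion now applies. The values of $\int f_\varepsilon$ and $\int xf_\varepsilon$ follow from $M(0)=1$ and $\nabla M(0)=0$.
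\end{proof}

\begin{lemma}\label{lem:trunc}
Let $f$ be real, with $\int f=1$ and $\int xf=0$. Suppose that $f\ge0$ on $B$ and that $\omega=\int_{B^c}(1+\|x\|)|f|\le1/2$. Let $W$ have density $\tilde f$ proportional to $f\mathbf 1_B$. Then $\|\E W\|\le2\omega$, and the characteristic function of $W-\E W$ is within $2\omega(1+\|t\|)$ of $\hat f(t)$. The density of $W_1-W_2$ is within $6\omega$ in $L^1$ of $f*f(-\cdot)$, whose Fourier transform is $|\hat f|^2$.
\end{lemma}

\begin{proof}[\bf Proof]
We have $|\int_Bf-1|\le\omega$ and $\|\int_Bxf\|\le\omega$. Hence $\|\E W\|\le2\omega$, $\|\tilde f-f\|_1\le2\omega$ and $\|f\|_1\le2$. The remaining claims follow from $|e^{iy}-1|\le|y|$ and Young's convolution inequality.
\end{proof}

\subsection{Perturbations of the normal distribution}

The scale in the next lemma is the one known from the sharpness of Sapogov's theorem (Maloshevskii, 1968). We give an explicit version with the tail and $\chi^2$ bounds that we need.

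\begin{lemma}\label{lem:airy}
For all large $r$, there is a law $\nu_r$ on $\R$ with mean zero such that independent $Y,Y_1,Y_2\sim\nu_r$ satisfy the following, with absolute constants.
\begin{itemize}
\item[(a)] $|Y|\le2r$, and $Y$ has density at most $Ce^{-2y^2/5}$.
\item[(b)] $\E Y^3\ge1/(4r)$, and $|\E e^{itY}-\exp\{-t^2/2-it^3/(12r)\}|\le Ce^{-cr^2}$ for $|t|\le1$.
\item[(c)] The density $\ell$ of $(Y_1-Y_2)/\sqrt2$ with respect to $\mathcal N(0,1)$ satisfies $\E\{\ell(G)-1\}^2\le Ce^{-cr^2}$, where $G\sim\mathcal N(0,1)$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
Let $M(\zeta)=\exp\{\zeta^2/2+\zeta^3/(12r)\}$, and let $f$ have Fourier transform $M(it)$. Substituting $\zeta=w-2r$ in the inversion integral gives
\[
f(x)=(4r)^{1/3}e^{4r^2/3+2rx}\,\mathrm{Ai}\{(4r)^{1/3}(x+r)\}.
\]
The Airy function is positive on $[0,\infty)$, so $f>0$ on $[-r,r]$.

For $|\tau|\le r$, we have $|M(\tau+it)|\le\exp(7\tau^2/12-t^2/4)$. Shifting the contour gives $|f(x)|\le\exp(7\tau^2/12-\tau x)$. Hence
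\[
|f(x)|\le\exp\{-5|x|\min(|x|,r)/12\}.
\]
Restrict $f$ to $[-r,r]$, normalize it and subtract the mean. Call the resulting law $\nu_r$. Parts (a) and (b) follow from the last bound, Lemma \ref{lem:trunc} and $\int x^3f=1/(2r)$.

Since $|M(it)|^2=e^{-t^2}$, Lemma \ref{lem:trunc} also gives $\E|\ell(G)-1|\le Ce^{-cr^2}$. By (a), $\ell(z)\le Ce^{z^2/10}$, so $\E|\ell(G)-1|^3\le C$. The Cauchy--Schwarz inequality now proves (c).
\end{proof}

The last lemma is the usual second moment calculation for a hidden direction. See, for instance, Diakonikolas et al.\ (2016, Section 7).

\begin{lemma}\label{lem:hidden}
Let $\ell$ be the density with respect to $\mathcal N(0,1)$ of a law with mean zero, and put $\chi^2=\E\{\ell(G)-1\}^2$. Draw $\theta$ uniformly from the unit sphere. Given $\theta$, draw $N$ independent vectors with density $\ell(\theta^\top z)$ with respect to $\mathcal N(0,I_d)$. If $2N\chi^2<d$, the total variation distance between their joint law and $\mathcal N(0,I_d)^{\otimes N}$ is at most $\{(1-2N\chi^2/d)^{-1/2}-1\}^{1/2}$.
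\end{lemma}

\begin{proof}[\bf Proof]
Let $\ell_j$ be the coefficients of $\ell$ in the orthonormal Hermite basis, so that $\ell_0=1$ and $\ell_1=0$. Let $U=\theta^\top\theta'$, where $\theta'$ is an independent copy of $\theta$. The likelihood ratio has second moment
\[
\E\Big(\sum_j\ell_j^2U^j\Big)^N\le\E\exp(N\chi^2U^2),
\]
because the inner sum lies in $[0,1+\chi^2U^2]$. The even moments of $U$ are at most those of $\mathcal N(0,1/d)$. So the right side is at most $(1-2N\chi^2/d)^{-1/2}$, and the Cauchy--Schwarz inequality gives the result.
\end{proof}

\end{document}
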